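# Linear control is nearly minimax under pointwise bounded disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear controllers are the standard design class and benchmark in adversarial control. They are minimax when the total energy of the disturbance is bounded. Online learning usually bounds the disturbance at every step instead, and then the optimality theory no longer applies. We determine how much linearity costs in this model, up to a logarithm of the dimension, for worst-case quadratic cost and for dynamic regret. Consider any partially observed, time-varying linear system of dimension $d$ and horizon $T$, with each disturbance in a Euclidean ball. A linear controller computed by one semidefinite program is within a factor $O(\min\{d\log d,\log T\})$ of the best randomized nonlinear controller. Some systems force a factor $\Omega(\min\{d,\log T\})$. In particular, the factor is bounded uniformly in the horizon, without any stability, controllability or observability assumption. Under state feedback it is at most $\pi/2$.

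## 1 Introduction

Controlling a linear system under adversarial disturbances is a basic problem in online learning (Agarwal et al., 2019; Simchowitz et al., 2020). The usual assumption is that the disturbance is bounded at each step and otherwise arbitrary. The minimax controller for this model is characterized by dynamic programming (Witsenhausen, 1968; Bertsekas & Rhodes, 1973). Under partial observation, however, the program must track every state consistent with the past outputs, which is rarely practical.

The common remedy is to use controllers that are linear in the observations. Online algorithms mostly compete with linear policies, as discussed by Xu (2026). Methods that minimize the worst-case regret against a clairvoyant controller also optimize over them (Didier et al., 2022; Martin et al., 2022).

When only the total disturbance energy is bounded, this restriction loses nothing (Sabag et al., 2021; Goel & Hassibi, 2021). Pointwise bounds are different, because each output gives a hard constraint on the state and a nonlinear controller can intersect these constraints. The existing guarantees for pointwise bounds compare the computed controller with other linear controllers. They leave open whether the whole linear class can be far from optimal, and whether it falls further behind as the horizon grows.

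In this paper, we answer both questions. The value of a semidefinite relaxation equals the optimal loss under a least favorable Gaussian disturbance, so it suffices to imitate that disturbance by a bounded one. Rescaling until all $T$ constraints hold loses a factor $\log T$. Restarting the disturbance periodically does not obviously help, since the system may have unstable modes and widely separated time scales.

We instead write the disturbance as a sum of trajectories with random signs, and delete terms by a predictable rule. The rule monitors polynomially many test vectors in $d$ at a time, on average. These vectors are selected by random weights that match a second moment matrix exactly.

Our contributions are the following.

- For output feedback, we prove that linear controllers are minimax up to $O(d\log d)$ for every horizon, and up to $O(\log T)$ in every dimension. To our knowledge, no horizon-free comparison with nonlinear controllers was known in this model.
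- We prove a lower bound of order $\min\{d,\log T\}$. Hence the worst factor is $\Theta(\log T)$ over all dimensions and $\widetilde\Theta(d)$ over all horizons.
- We show that the growth is caused by partial observation: with state feedback the factor is at most $\pi/2$.

## 2 Preliminaries

### 2.1 Notations and Models

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. For $t\in[T]$, consider the known system
$$
x_1=0,\qquad x_{t+1}=A_tx_t+B_tu_t+E_tw_t,\qquad y_t=C_tx_t+F_tw_t .
$$
The state $x_t$ and the disturbance $w_t$ lie in $\mathbb R^d$. If their dimensions differ, $d$ is the larger one. The control $u_t$ and the output $y_t$ have any finite dimensions. An unknown initial state can be generated by $w_1$.

The disturbance sequence belongs to
$$
\mathcal W=\{w:\ w_t^\top S_{t,j}w_t\le 1\ \text{ for all } t\in[T],\ j\in[q]\},\tag{1}
$$
where $S_{t,j}\succeq0$ and $\sum_jS_{t,j}\succ0$. A ball has $q=1$, separate balls for process and measurement noise have $q=2$, and a box has $q=d$.

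The cost and the clairvoyant cost are
$$
J(u,w)=\sum_{t=1}^T\|L_tx_t+D_tu_t\|^2,\qquad J^*(w)=\min_uJ(u,w),
$$
where $D_t^\top D_t\succ0$. For a fixed $\beta\in[0,1]$, the loss is
$$
\ell(u,w)=J(u,w)-\beta J^*(w).
$$
Thus $\beta=0$ gives the cost and $\beta=1$ gives the dynamic regret.

A *controller* chooses $u_t$ as a measurable function of $y_{<t}=(y_1,\dots,y_{t-1})$ and a random seed. It is *linear* if each $u_t$ is a fixed linear function of $y_{<t}$. We compare
$$
V_{\rm all}=\inf_{\text{controllers}}\ \sup_{w\in\mathcal W}\mathbb E\,\ell(u,w),\qquad
V_{\rm lin}=\inf_{\text{linear controllers}}\ \sup_{w\in\mathcal W}\ell(u,w),
$$
where the expectation is over the seed.

### 2.2 Review of guarantees for linear controllers

**Exact optimality.** Besides the energy-bounded case, affine policies are minimax for scalar, fully observed systems with convex state costs and linear control costs (Bertsimas et al., 2010). Linear policies are also optimal for certain Wasserstein ambiguity sets, where a Gaussian law is least favorable (Taşkesen et al., 2023). For stochastic disturbances with an unknown mean, affine policies are asymptotically optimal in regret (arXiv:2612.17705). Exact optimality can fail under pointwise bounds, as Stoorvogel (1995) shows for the peak-to-peak criterion.

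**Relaxations within the linear class.** For state feedback with pointwise ellipsoidal bounds, Didier et al. (2022) give a semidefinite program whose regret bound is within $\pi/2$ of the optimum in their linear parametrization. Hadjiyiannis et al. (2011) bound the suboptimality of affine controllers numerically, one instance at a time.

**Static problems.** Nemirovski et al. (1999) use random signs to show that semidefinite relaxation over $m$ concentric ellipsoids loses $O(\log m)$. Juditsky & Nemirovski (2018) prove that linear estimates in static inverse problems are minimax up to logarithmic factors. Our $O(\log T)$ bound is a causal version of these results. The horizon-free bound requires a different argument.

## 3 Regret and least favorable disturbances

We first turn control into prediction, and then relate linear prediction to a Gaussian problem. Both steps use standard tools. All proofs are in Appendix A.

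### 3.1 The loss as a prediction error

Let $\bar x_t(w)$ and $\bar y_t(w)$ be the state and output obtained with $u=0$. The $\bar y_t$ are the purified outputs of Ben-Tal et al. (2006). The next proposition is the usual completion of squares (cf. Foster & Simchowitz, 2020), stated so as to display its locality in time.

**Proposition 3.1.** *There are linear maps $w\mapsto z_t(w)\in\mathbb R^{3d}$ and $w\mapsto g_t(w)$, and an invertible block lower triangular linear map $u\mapsto v$, such that*
$$
\ell(u,w)=\sum_{t=1}^T\|v_t-g_t(w)\|^2+(1-\beta)J^*(w)\tag{2}
$$
*and the following hold.*

*(a) The vectors $w_t$, $\bar y_t$ and $g_t$ are linear functions of $z_t$. Moreover, $J^*(w)=\sum_tc_t(z_t)$ for quadratic forms $c_t$.*

*(b) The sequences $(z_1(w),\dots,z_T(w))$, $w\in\mathbb R^{dT}$, are exactly the solutions of a system of homogeneous linear equations, each involving at most two consecutive terms.*

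The difference $y_t-\bar y_t$ is a linear function of earlier controls. By induction on $t$, a controller is therefore equivalent to a rule that chooses $v_t$ from $\bar y_{<t}$ and the seed. Linear controllers correspond to $v=\Phi\bar y$ with $\Phi$ strictly block lower triangular. From now on, $\Phi$ ranges over these matrices.

### 3.2 The relaxation as a worst-case Gaussian loss

Write $\bar y=Hw$, $g=Gw$ and $(1-\beta)J^*(w)=w^\top Ow$, where $O\succeq0$. The loss of $\Phi$ is $w^\top M_\Phi w$ with
$$
M_\Phi=(\Phi H-G)^\top(\Phi H-G)+O .
$$
Let $\Sigma_{tt}$ denote the $t$-th diagonal block of $\Sigma\in\mathbb R^{dT\times dT}$. Define
$$
\mathcal S=\{\Sigma\succeq0:\ \operatorname{tr}(S_{t,j}\Sigma_{tt})\le1\text{ for all }t,j\},\qquad
V_{\rm sdp}=\min_\Phi\max_{\Sigma\in\mathcal S}\operatorname{tr}(M_\Phi\Sigma).
$$

**Proposition 3.2.** *A minimizer $\Phi$ exists and has loss at most $V_{\rm sdp}$ on $\mathcal W$, so $V_{\rm all}\le V_{\rm lin}\le V_{\rm sdp}$. There is a centered Gaussian vector $\gamma$ with covariance $\Sigma^*\in\mathcal S$ such that*
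$$
V_{\rm sdp}=\min_\Phi\mathbb E\,\gamma^\top M_\Phi\gamma .\tag{3}
$$

## 4 Near-optimality of linear controllers

We now bound $V_{\rm sdp}$ by a multiple of $V_{\rm all}$.

### 4.1 State feedback

State feedback is the case $y_t=A_tx_t+E_tw_t$, in which the controller knows $x_t$ when it chooses $u_t$.

**Theorem 4.1.** *Under state feedback with $q=1$, we have $V_{\rm sdp}\le\frac\pi2V_{\rm all}$.*

**Comparison with Didier et al. (2022).** The constant is the same as theirs, but the comparison now includes all nonlinear and randomized controllers. The proof uses the sign rounding of Nesterov (1998). This rounding does not extend to output feedback, because it does not preserve the linear cancellations that hide a disturbance from the outputs.

### 4.2 Output feedback

The following is our main result.

**Theorem 4.2.** *There is a universal constant $C_0$ such that, for every system, every set (1) and every $\beta\in[0,1]$,*
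$$
V_{\rm sdp}\le C_0\,\min\{d\log(2d),\ \log(2qT)\}\;V_{\rm all}.
$$

The first bound does not depend on $T$, on $q$, or on any norm or condition number of the system.

The proof replaces $\gamma$ by finitely many deterministic disturbances $h^1,\dots,h^N$. Each is invisible in the outputs until a prescribed time, and they are ordered by these times. Against $\sum_r\epsilon_rh^r$ with independent signs, nonlinear controllers cannot beat $V_{\rm sdp}$. This sum may be large at some steps, so we delete some of its terms.

### 4.3 Thinning of random signs

**Definition 4.1.** Let $\epsilon_1,\dots,\epsilon_N$ be independent uniform signs, and let $\xi$ be a random element independent of them. A *thinning* is a vector $\theta=(\alpha_r\epsilon_r)_{r\in[N]}$, where $\alpha_r\in\{0,1\}$ is a function of $(\xi,\epsilon_1,\dots,\epsilon_{r-1})$ and $\mathbb P(\alpha_r=1)\ge1/2$ for every $r$.

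For $s\in[N+1]$, let $\pi_s:\mathbb R^N\to\mathbb R^N$ set the coordinates $r<s$ to zero.

**Theorem 4.3.** *Let $\mathcal F_1,\dots,\mathcal F_{N+1}$ be subsets of the unit ball of $\mathbb R^N$, and let $n\ge1$. Suppose that for every $s$ the spaces*
$$
H_s^+=\operatorname{span}\{\pi_sf:\ f\in\mathcal F_{s'},\ s'\le s\},\qquad
H_s^-=\operatorname{span}\{f-\pi_sf:\ f\in\mathcal F_{s'},\ s'\ge s\}
$$
*have dimension at most $n$. Then there is a thinning $\theta$ such that, with probability one,*
$$
|\langle f,\theta\rangle|\le45\sqrt{n\log(4n)}\qquad\text{for all } f\in\textstyle\bigcup_s\mathcal F_s .
$$

The vectors $f$ may span all of $\mathbb R^N$, and the bound does not depend on $N$. The order $\sqrt n$ is necessary, as is seen by taking $N=n$ and the whole unit ball.

**Remark.** Stopping a random walk at nearly tight constraints is familiar from discrepancy theory (Lovett & Meka, 2015). Martingale weights that preserve moments exactly underlie the cube method of Deville & Tillé (2004). Here such weights decide which constraints are monitored, and a maximal inequality bounds how many are monitored at once.

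### 4.4 Computation algorithm

For $\mu_{t,j}\ge0$, let $\Lambda_\mu$ be block diagonal with blocks $\sum_j\mu_{t,j}S_{t,j}$. Since $\mathcal S$ has a strictly feasible point, semidefinite duality and a Schur complement give
$$
V_{\rm sdp}=\min_{\Phi,\ \mu\ge0}\Big\{\sum_{t,j}\mu_{t,j}:\ \begin{pmatrix}\Lambda_\mu-O&(\Phi H-G)^\top\\ \Phi H-G&I\end{pmatrix}\succeq0\Big\}.
$$
This program has polynomial size and is solved once. At time $t$, the controller forms $\bar y_{<t}$, computes $v_t=(\Phi\bar y)_t$, and recovers $u_t$ by forward substitution.

## 5 Lower bound

The growth in Theorem 4.2 is a limitation of linear controllers themselves, and not only of the relaxation.

**Theorem 5.1.** *Let $d\ge1$, $T\ge7$ and $k=\min\{d,\lfloor\log_5(T-2)\rfloor\}$. There is a system with the constraints $\|w_t\|\le1$ such that, for every $\beta\in[0,1]$,*
$$
V_{\rm all}\le16\qquad\text{and}\qquad V_{\rm lin}\ge\frac k{2\pi}.
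$$

The system is linear regression with bounded noise. The mechanism is classical: Euclidean $k$-space has projection constant of order $\sqrt k$ (Grünbaum, 1960).

## 6 Filtering and general disturbance sets

Taking $B_t=0$ and $D_t=-I$ gives the loss $\sum_t\|u_t-L_tx_t\|^2$. Theorems 4.2 and 5.1 therefore also compare linear filters with arbitrary filters, including set-membership filters. The horizon-free bound does not need quadratic constraints.

**Corollary 6.1.** *If $\mathcal W=W_1\times\dots\times W_T$ for origin-symmetric convex bodies $W_t\subset\mathbb R^d$, then $V_{\rm lin}\le C_0\,d\log(2d)\,V_{\rm all}$.*

## 7 Discussions

For ball constraints, our bounds match up to a constant when $d\ge\log T$. For longer horizons they differ by at most a factor of order $\log d$, which we have not removed. It enters through a single union bound in the proof of Theorem 4.3.

We do not claim that $\pi/2$ is sharp in Theorem 4.1. The system in Theorem 5.1 is time-varying, so a smaller factor may hold for time-invariant systems. Unknown dynamics and hard constraints on the controls are outside our model.

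## References

- Agarwal, N., Bullins, B., Hazan, E., Kakade, S., and Singh, K. Online control with adversarial disturbances. *ICML*, 2019.
- Ben-Tal, A., Boyd, S., and Nemirovski, A. Extending scope of robust optimization: Comprehensive robust counterparts of uncertain problems. *Mathematical Programming*, 2006.
- Bertsekas, D. and Rhodes, I. Sufficiently informative functions and the minimax feedback control of uncertain dynamic systems. *IEEE Trans. Automatic Control*, 1973.
- Bertsimas, D., Iancu, D., and Parrilo, P. Optimality of affine policies in multistage robust optimization. *Mathematics of Operations Research*, 2010.
- Deville, J.-C. and Tillé, Y. Efficient balanced sampling: The cube method. *Biometrika*, 2004.
- Didier, A., Sieber, J., and Zeilinger, M. A system level approach to regret optimal control. *IEEE Control Systems Letters*, 2022.
- *Distributionally robust regret in linear-quadratic control.* arXiv:2612.17705, 2026.
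- Foster, D. and Simchowitz, M. Logarithmic regret for adversarial online control. *ICML*, 2020.
- Goel, G. and Hassibi, B. Regret-optimal measurement-feedback control. *L4DC*, 2021.
- Grünbaum, B. Projection constants. *Trans. Amer. Math. Soc.*, 1960.
- Hadjiyiannis, M., Goulart, P., and Kuhn, D. An efficient method to estimate the suboptimality of affine controllers. *IEEE Trans. Automatic Control*, 2011.
- Juditsky, A. and Nemirovski, A. Near-optimality of linear recovery from indirect observations. *Mathematical Statistics and Learning*, 2018.
- Lovett, S. and Meka, R. Constructive discrepancy minimization by walking on the edges. *SIAM J. Computing*, 2015.
- Martin, A., Furieri, L., Dörfler, F., Lygeros, J., and Ferrari-Trecate, G. Safe control with minimal regret. *L4DC*, 2022.
- Nemirovski, A., Roos, C., and Terlaky, T. On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming*, 1999.
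- Nesterov, Y. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 1998.
- Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- Sabag, O., Goel, G., Lale, S., and Hassibi, B. Regret-optimal controller for the full-information problem. *American Control Conference*, 2021.
- Simchowitz, M., Singh, K., and Hazan, E. Improper learning for non-stochastic control. *COLT*, 2020.
- Stoorvogel, A. Nonlinear $L_1$ optimal controllers for linear systems. *IEEE Trans. Automatic Control*, 1995.
- Taşkesen, B., Iancu, D., Koçyiğit, Ç., and Kuhn, D. Distributionally robust linear quadratic control. *NeurIPS*, 2023.
- Witsenhausen, H. A minimax control problem for sampled linear systems. *IEEE Trans. Automatic Control*, 1968.
- Xu, Y. Online control via counterfactual tracking. arXiv:2607.13029, 2026.

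## A Proofs for theoretical results

We use two martingale inequalities.

- **Ville's inequality.** A nonnegative supermartingale that starts at $1$ ever reaches $x>0$ with probability at most $1/x$.
- **Azuma's inequality in Euclidean space** (Pinelis, 1994, Theorem 3.5). Suppose a martingale $X$ starts at $0$, its $r$-th increment has norm at most a constant $b_r$, and $\sum_rb_r^2\le b^2$. Then
$$
\mathbb P\big(\max_r\|X_r\|>\tau b\big)\le2e^{-\tau^2/2}.\tag{A.1}
$$

**Proof for Proposition 3.1.** We construct $U_t(x)=x^\top\Pi_tx+2p_t^\top x$ with $\Pi_t\succeq0$ backward in time, starting from $\Pi_{T+1}=0$ and $p_{T+1}=0$. The expression
$$
\|L_tx+D_tu\|^2+U_{t+1}(A_tx+B_tu+E_tw_t)
$$
is a quadratic form in $(x,u,w_t,p_{t+1})$. Its block in $u$ is $R_t^2:=D_t^\top D_t+B_t^\top\Pi_{t+1}B_t\succ0$. Completing the square in $u$ writes it as
$$
\|R_tu+K_tx+\nu_t\|^2+x^\top\Pi_tx+2p_t^\top x+c_t .
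$$
Here $K_t$ and $\Pi_t$ are fixed matrices, $\nu_t$ and $p_t\in\mathbb R^d$ are linear in $(w_t,p_{t+1})$, and $c_t$ is a quadratic form in $(w_t,p_{t+1})$. Setting $w_t=p_{t+1}=0$ and minimizing over $u$ shows that $\Pi_t\succeq0$.

Summing over $t$ and using $x_1=0$, we get
$$
J(u,w)=\sum_t\|R_tu_t+K_tx_t+\nu_t\|^2+\sum_tc_t .
$$
The squares can be made zero one after another, so $J^*(w)=\sum_tc_t$. Put
$$
v_t=R_tu_t+K_t(x_t-\bar x_t),\qquad g_t=-K_t\bar x_t-\nu_t,\qquad z_t=(\bar x_t,w_t,p_{t+1}).
$$
Since $x_t-\bar x_t$ is linear in $u_{<t}$, the map $u\mapsto v$ is block lower triangular and invertible. This gives (2) and (a). The equations in (b) are $\bar x_1=0$, $p_{T+1}=0$, and the recursions for $\bar x_t$ and $p_t$ with $2\le t\le T$. ∎

**Proof for Proposition 3.2.** The set $\mathcal S$ is convex and compact, and it contains a positive definite matrix. Hence $\max_{\Sigma\in\mathcal S}\operatorname{tr}(M_\Phi\Sigma)$ is a continuous coercive function of $\Phi H$, and its minimum is attained. For $w\in\mathcal W$ we have $ww^\top\in\mathcal S$, which gives the bound on the loss.

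The function $\operatorname{tr}(M_\Phi\Sigma)$ is convex in $\Phi$ and linear in $\Sigma$. Sion's minimax theorem gives $V_{\rm sdp}=\max_{\Sigma\in\mathcal S}\inf_\Phi\operatorname{tr}(M_\Phi\Sigma)$, where the maximum is attained by upper semicontinuity. The inner problem is least squares, so it has a minimizer. ∎

**Proof for Theorem 4.1.** Change coordinates in each $w_t$ so that $S_{t,1}=I$ and $\ker E_t$ is spanned by coordinate vectors. Let $I_t$ index the remaining coordinates. Since $\bar y_t=\bar x_{t+1}$, the vectors $\bar y_{<t}$ and $(w_{s,i})_{s<t,\,i\in I_s}$ are linear functions of each other.

Take $\gamma$ from Proposition 3.2 and set $w_{t,i}=(\mathbb E\gamma_{t,i}^2)^{1/2}\operatorname{sign}(\gamma_{t,i})$. Then $w\in\mathcal W$. Let $\mathcal Q$ be the orthogonal projection in $L^2$ onto the linear functionals of $\gamma$, applied coordinatewise. We have $\mathcal Qw=\sqrt{2/\pi}\,\gamma$.

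Consider a controller with finite expected loss against $w$. Any linear functional of $\gamma$ that is orthogonal to $(\gamma_{s,i})_{s<t,\,i\in I_s}$ is independent of $v_t$. Hence $\mathcal Qv_t$ is linear in $\bar y_{<t}(\gamma)$, and $\mathcal Qv=\sqrt{2/\pi}\,\Phi H\gamma$ for some $\Phi$. The loss (2) is a sum of squares of linear forms in $(v,w)$, so projection cannot increase its expectation. By (3),
$$
\mathbb E\,\ell\ge\tfrac2\pi\,\mathbb E\,\gamma^\top M_\Phi\gamma\ge\tfrac2\pi V_{\rm sdp}.\qquad∎
$$

The next lemma replaces $\gamma$, whose correlations in time may be arbitrary, by trajectories that share common linear recursions.

**Lemma A.1.** *There are $h^1,\dots,h^N\in\mathbb R^{dT}$, times $t_1\le\dots\le t_N$ in $[T]$, and matrices $\Gamma_t,\Psi_t$ such that, with $z_t^r=z_t(h^r)$:*

1. *$\bar y_t(h^r)=0$ for $t<t_r$.*
2. *$\sum_rh_t^r(h_t^r)^\top=\Sigma^*_{tt}$ for every $t$.*
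3. *$V_{\rm sdp}=\sum_t\sum_{r:\,t_r\ge t}\|g_t(h^r)\|^2+(1-\beta)\sum_rJ^*(h^r)$.*
4. *$z_t^r=\Gamma_tz_{t+1}^r$ for $t<t_r$, and $z_{t+1}^r=\Psi_tz_t^r$ for $t_r<t<T$.*

*Proof.* Write $z_t=z_t(\gamma)$ and put $z_{T+1}=0$. Spans of random vectors mean spans of their coordinates in $L^2$. Let $Y_t$ be the span of $\bar y_{<t}(\gamma)$. Let $\hat z_t$ be the projection of $z_t$ onto $Y_t$, and let $\tilde z_t=z_t-\hat z_t$. By (3) and Proposition 3.1(a), regarding $g_t$ as a function of $z_t$,
$$
V_{\rm sdp}=\sum_t\mathbb E\|g_t(\tilde z_t)\|^2+(1-\beta)\sum_t\mathbb E\,c_t(z_t).\tag{A.2}
$$

Fix $t\in[T]$. The spans of $\hat z_t$ and $\tilde z_{t+1}$ are orthogonal, because $Y_t\subset Y_{t+1}$. Projecting $(z_t,z_{t+1})$ onto these two spans gives
$$
(z_t,z_{t+1})=(\hat z_t,\Psi_t\hat z_t)+(\Gamma_t\tilde z_{t+1},\tilde z_{t+1})+\sum_{r:\,t_r=t}(\zeta_r,\zeta_r')\,\eta_r\tag{A.3}
$$
for some matrices $\Psi_t$ and $\Gamma_t$. In the last sum, the $\eta_r$ are an orthonormal basis for the span of the residual, and $\zeta_r,\zeta'_r$ are deterministic. We use new indices $r$ for each $t$ and assign them $t_r=t$.

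Define $z^r_{t_r}=\zeta_r$ and $z^r_{t_r+1}=\zeta_r'$, and extend $z^r$ to $[T+1]$ by the recursions in item 4. The two components of (A.3) read
$$
\tilde z_t=\Gamma_t\tilde z_{t+1}+\sum_{r:\,t_r=t}\zeta_r\eta_r,\qquad
\hat z_{t+1}=\Psi_t\hat z_t+\sum_{r:\,t_r=t}\zeta_r'\eta_r ,
$$
and both are orthogonal sums. Induction from $\tilde z_{T+1}=0$ and from $\hat z_1=0$ yields
$$
\operatorname{Cov}(\tilde z_t)=\sum_{r:\,t_r\ge t}z_t^r(z_t^r)^\top,\qquad
\operatorname{Cov}(\hat z_t)=\sum_{r:\,t_r<t}z_t^r(z_t^r)^\top .\tag{A.4}
$$

We check that each $z^r$ comes from a disturbance. A linear equation satisfied almost surely by $(z_t,z_{t+1})$ is satisfied by each orthogonal term of (A.3). It therefore holds for:

- $(\zeta_r,\zeta_r')$, whenever $t_r=t$;
- $(\Gamma_t\zeta,\zeta)$, whenever $\zeta$ is in the range of $\operatorname{Cov}(\tilde z_{t+1})$;
- $(\zeta,\Psi_t\zeta)$, whenever $\zeta$ is in the range of $\operatorname{Cov}(\hat z_t)$.

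By (A.4), every pair $(z_t^r,z_{t+1}^r)$ has one of these forms. Proposition 3.1(b) then gives $h^r$ with $z_t^r=z_t(h^r)$ for $t\in[T]$.

The coordinates of $\bar y_t(\gamma)$ lie in $Y_{t+1}$, so their projections onto the span of $\tilde z_{t+1}$ vanish. Thus the linear map $z_t\mapsto\bar y_t$ annihilates $\Gamma_t\zeta$ for every $\zeta$ in the range of $\operatorname{Cov}(\tilde z_{t+1})$. This proves item 1.

Adding the identities in (A.4) gives $\operatorname{Cov}(z_t)=\sum_rz_t^r(z_t^r)^\top$, which implies item 2. Substituting these covariances into (A.2) gives item 3. ∎

**Lemma A.2.** *Let $\theta$ be a thinning and let $\kappa>0$. If $w=\kappa^{-1}\sum_r\theta_rh^r$ belongs to $\mathcal W$ almost surely, then $V_{\rm sdp}\le2\kappa^2V_{\rm all}$.*

*Proof.* Run any controller against $w$, with an independent seed. Let $\mathcal G_t$ be generated by the seed, $\xi$, and the signs $\epsilon_r$ with $t_r<t$. By item 1 of Lemma A.1 and the ordering of the $t_r$, both $\bar y_{<t}(w)$ and $v_t$ are $\mathcal G_t$-measurable.

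Given $\mathcal G_t$, the $\theta_r$ with $t_r\ge t$ are martingale differences, and $\mathbb E\theta_r^2\ge1/2$. Hence
$$
\mathbb E\|v_t-g_t(w)\|^2\ge\mathbb E\big\|g_t(w)-\mathbb E[g_t(w)\mid\mathcal G_t]\big\|^2\ge\frac1{2\kappa^2}\sum_{r:\,t_r\ge t}\|g_t(h^r)\|^2 .
$$
The $\theta_r$ are orthogonal and $J^*$ is a nonnegative quadratic form, so also $\mathbb EJ^*(w)\ge(2\kappa^2)^{-1}\sum_rJ^*(h^r)$. By (2) and item 3, the expected loss is at least $V_{\rm sdp}/(2\kappa^2)$. The worst-case loss is at least this average. ∎

**Proof for Theorem 4.2.** If $N=0$, then $V_{\rm sdp}=0$, so assume $N\ge1$. Item 2 of Lemma A.1 gives
$$
\sum_r\|S_{t,j}^{1/2}h_t^r\|^2\le1\qquad\text{for all }t,j.\tag{A.5}
$$

*The bound in terms of $qT$.* Put $\tau=\sqrt{2\log(4qT)}$. Set $\alpha_r=1$ exactly when
$$
\Big\|\sum_{r'<r}\theta_{r'}S_{t,j}^{1/2}h_t^{r'}\Big\|\le\tau\qquad\text{for all }t,j .
$$
By (A.1), (A.5) and a union bound, $\mathbb P(\alpha_r=0)\le1/2$. Each increment has norm at most $1$, so none of these sums ever has norm above $\tau+1$. Lemma A.2 gives $V_{\rm sdp}\le2(\tau+1)^2V_{\rm all}$.

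*The bound in terms of $d$.* We apply Theorem 4.3, which is proved below, with $n=3d$. Let $s(t)=1+\#\{r:t_r<t\}$. For every $t$, $j$ and unit vector $b\in\mathbb R^d$, place
$$
f=\big(b^\top S_{t,j}^{1/2}h_t^r\big)_{r\in[N]}
$$
in $\mathcal F_{s(t)}$. By (A.5), $\|f\|\le1$. The entry $f_r$ is a linear function of $z_t^r$, and this function is the same for all $r$.

Suppose $s(t)\le s\le N$. Then $t\le t_s$, and for $r\ge s$ item 4 gives
$$
z_t^r=\Gamma_t\cdots\Gamma_{t_s-1}z_{t_s}^r .
$$
So $\pi_sf$ is a combination of the $3d$ coordinate sequences of $(z_{t_s}^r)_{r\ge s}$, and $\dim H_s^+\le3d$.

Suppose $s(t)\ge s\ge2$. Then $t\ge t':=t_{s-1}+1$, and for $r<s$ item 4 gives
$$
z_t^r=\Psi_{t-1}\cdots\Psi_{t'}z_{t'}^r .
$$
So $\dim H_s^-\le3d$. The remaining spaces $H_{N+1}^+$ and $H_1^-$ are zero.

Theorem 4.3 now gives a thinning with $\|S_{t,j}^{1/2}\sum_r\theta_rh_t^r\|\le45\sqrt{3d\log(12d)}$ for all $t,j$. Lemma A.2 completes the proof. ∎

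It remains to prove Theorem 4.3. In its setting, let $P_s$ be the orthogonal projection onto $H_s^+$. The definition gives $\pi_{s'}H_s^+\subset H_{s'}^+$ for $s'\ge s$.

**Lemma A.3.** *There are finitely many deterministic vectors $a_k\in H^+_{s_k}$, with $s_k\in[N]$, and random weights $\lambda_k(s)\ge0$ for $s_k\le s\le N$, with the following properties. Write $m_k(s)=\|\pi_sa_k\|^2$. For every $s\in[N]$:*

1. *$\sum_{k:\,s_k\le s}m_k(s)\le n$.*
2. *$\sum_{k:\,s_k\le s}\lambda_k(s)(\pi_sa_k)(\pi_sa_k)^\top=P_s$, and at most $n^2$ of these weights are nonzero.*

*Moreover, $\lambda_k^*=\max_s\lambda_k(s)$ satisfies $\mathbb P(\lambda_k^*\ge x)\le1/x$ for all $x>0$.*

*Proof.* Put $P_0=0$. The matrix $\pi_sP_{s-1}\pi_s$ is a positive semidefinite contraction with range in $H_s^+$, so it is at most $P_s$. Choose vectors $a_k\in H_s^+$, with $s_k=s$, such that
$$
P_s-\pi_sP_{s-1}\pi_s=\sum_{k:\,s_k=s}a_ka_k^\top .\tag{A.6}
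$$
By induction, $P_s=\sum_{k:\,s_k\le s}(\pi_sa_k)(\pi_sa_k)^\top$. Taking traces proves item 1.

We construct the weights successively, starting each from $\lambda_k(s_k-1)=1$. At step $s$, set $\lambda_k(s)=0$ if $m_k(s)=0$. On the other indices with $s_k\le s$, consider all nonnegative weight vectors that satisfy the matrix identity in item 2.

Taking traces shows that this polyhedron is bounded. The identity is an equation between operators on $H_s^+$, so it has rank at most $n^2$. Every vertex therefore has at most $n^2$ nonzero entries.

By (A.6) and the identity at step $s-1$, the previous weights belong to this polytope. Let the new weights be a random vertex whose conditional mean equals the previous weights. Then item 2 holds, and each $\lambda_k(\cdot)$ is a nonnegative supermartingale starting at $1$. Ville's inequality gives the last claim. ∎

**Proof for Theorem 4.3.** Let $\xi$ consist of all the weights in Lemma A.3, drawn independently of the signs. Put
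$$
\delta=\frac1{4n^2},\qquad\tau=\sqrt{2\log(32n^3)} .
$$
Call $k$ *watched at $r$* if $r\ge s_k$ and $\lambda_k^*m_k(r)\ge\delta$. This event depends only on $\xi$. Since $m_k$ is nonincreasing, the positions at which $k$ is watched form an interval starting at $s_k$, possibly empty. Lemma A.3 gives
$$
\mathbb E\,\#\{k:\ k\text{ is watched at }r\}\le\sum_{k:\,s_k\le r}\frac{m_k(r)}\delta\le4n^3 .\tag{A.7}
$$

For integers $j\ge0$, define the intervals
$$
I_{k,j}=\{r\ge s_k:\ 4^{-j-1}<m_k(r)\le4^{-j}\}.
$$
Writing $a_{k,r}$ for the entries of $a_k$, we have $\sum_{r\in I_{k,j}}a_{k,r}^2\le4^{-j}$.

Let $P_r^-$ be the orthogonal projection onto $H_r^-$. Set $\alpha_r=1$ unless one of the following holds.

- **Rule 1.** $\|P_r^-\theta\|>2\sqrt n$.
- **Rule 2.** Some $k$ is watched at $r$ and, for the $j$ with $r\in I_{k,j}$,
$$
\Big|\sum_{r'\in I_{k,j},\ r'<r}a_{k,r'}\theta_{r'}\Big|>\tau2^{-j}.
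$$

Vectors in $H_r^-$ are supported on coordinates below $r$, so both rules depend only on $\xi$ and earlier signs.

*Step 1: each sign survives with probability at least $1/2$.* The coordinates of $\theta$ are orthogonal in $L^2$ and bounded by $1$. Thus $\mathbb E\|P_r^-\theta\|^2\le n$, and Rule 1 applies with probability at most $1/4$.

Conditionally on $\xi$, (A.1) shows that a given watched $k$ triggers Rule 2 with probability at most $2e^{-\tau^2/2}=1/(16n^3)$. By (A.7), Rule 2 applies with probability at most $1/4$. Hence $\theta$ is a thinning.

*Step 2: the spaces $H_s^-$.* If $f\in H_{s+1}^-$, then setting its $s$-th coordinate to zero gives a vector in $H_s^-$. Therefore
$$
\|P_{s+1}^-\theta\|\le\|P_s^-\theta\|+|\theta_s|.
$$
By Rule 1 and induction from $P_1^-=0$,
$$
\|P_s^-\theta\|\le2\sqrt n+1\qquad\text{for all }s.\tag{A.8}
$$

*Step 3: the spaces $H_s^+$.* Fix any outcome, and let $M=\max_s\|P_s\theta\|$, which is finite.

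Within $I_{k,j}$, the increments $a_{k,r}\theta_r$ have size at most $2^{-j}$. By Rule 2, every partial sum that starts at the beginning of $I_{k,j}$ and ends at a position where $k$ is watched has size at most $(\tau+1)2^{-j}$.

Fix $s\in[N]$ and $k$ with $s_k\le s$. Let $e\ge s$ be the first position at which $k$ is not watched. It exists because $m_k(N+1)=0$. If $e>s$ and $s\in I_{k,j}$, then
$$
\Big|\sum_{s\le r<e}a_{k,r}\theta_r\Big|
\le2(\tau+1)2^{-j}+\sum_{i>j}(\tau+1)2^{-i}
\le6(\tau+1)\sqrt{m_k(s)} .
$$
If $e=s$, the sum is empty and the final bound still holds.

For the remaining terms, we use $\pi_ea_k\in H_e^+$ and the fact that $k$ is not watched at $e$:
$$
\lambda_k(s)\langle\pi_ea_k,\theta\rangle^2\le\lambda_k^*\,m_k(e)\,M^2\le\delta M^2 .
$$
Combining the two parts gives
$$
\lambda_k(s)\langle\pi_sa_k,\theta\rangle^2\le72(\tau+1)^2\lambda_k(s)m_k(s)+2\delta M^2 .
$$

Now sum over the at most $n^2$ indices with $\lambda_k(s)>0$. By item 2 of Lemma A.3, the left sides add up to $\|P_s\theta\|^2$, and $\sum_k\lambda_k(s)m_k(s)=\operatorname{tr}P_s\le n$. Hence
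$$
\|P_s\theta\|^2\le72(\tau+1)^2n+\tfrac12M^2 .
$$
Maximizing over $s$ and rearranging, we obtain $M\le12(\tau+1)\sqrt n$.

*Step 4: conclusion.* Any $f\in\mathcal F_s$ is the sum of $\pi_sf\in H_s^+$ and $f-\pi_sf\in H_s^-$, both of norm at most $1$. By Step 3 and (A.8),
$$
|\langle f,\theta\rangle|\le(12\tau+15)\sqrt n\le18\tau\sqrt n\le45\sqrt{n\log(4n)},
$$
where we used $\tau\ge2.5$ and $\tau^2\le6\log(4n)$. ∎

**Proof for Theorem 5.1.** We work in $\mathbb R^k$ and leave any further coordinates unused. The unit sphere has a $1/2$-net of size at most $5^k\le T-2$. List it, with repetitions if needed, as $b_2,\dots,b_{T-1}$. Then $\|x\|\le2\max_t|b_t^\top x|$ for all $x\in\mathbb R^k$.

Take $A_t=I$, $B_t=0$, $E_1=\sqrt k\,I$, and $E_t=0$ for $t\ge2$. Thus $x_t=x:=\sqrt k\,w_1$ for $t\ge2$. For $2\le t\le T-1$, let
$$
y_t=b_t^\top x+\zeta_t,
$$
where $\zeta_t$ is the first coordinate of $w_t$. The other outputs are zero. The cost is $\sum_{t<T}\|u_t\|^2+\|u_T-x\|^2$, so $J^*=0$. The adversary can choose any $x$ with $\|x\|\le\sqrt k$ and any $\zeta\in[-1,1]^{T-2}$.

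Consider the controller that plays $u_t=0$ for $t<T$, and takes $u_T$ to be the point of least norm with $|y_t-b_t^\top u_T|\le1$ for $2\le t\le T-1$. Then $|b_t^\top(u_T-x)|\le2$ for these $t$, so $\|u_T-x\|\le4$. Hence $V_{\rm all}\le16$.

Let $Z$ be the matrix with rows $b_t^\top$. A linear controller has $u_T=\Theta(Zx+\zeta)$ for some matrix $\Theta$. If $\|\Theta Z-I\|_{\rm op}\ge1/2$, then $\zeta=0$ and a suitable $x$ give loss at least $k/4\ge k/(2\pi)$.

Otherwise $\operatorname{tr}(\Theta Z)\ge k/2$. For a standard Gaussian vector $\chi\in\mathbb R^k$,
$$
\sqrt{\tfrac2\pi}\,\operatorname{tr}(\Theta Z)=\mathbb E\,\langle\chi,\Theta\operatorname{sign}(Z\chi)\rangle\le\sqrt k\max_{\zeta\in[-1,1]^{T-2}}\|\Theta\zeta\| .
$$
Taking $x=0$ and a maximizing $\zeta$ gives loss at least $k/(2\pi)$. ∎

**Proof for Corollary 6.1.** For $\varepsilon>0$, choose symmetric polytopes $W_t'$ with $W_t\subset W_t'\subset(1+\varepsilon)W_t$. Their product $\mathcal W'$ has the form (1). Both minimax values are monotone in the disturbance set and scale quadratically with it. By Theorem 4.2,
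$$
V_{\rm lin}(\mathcal W)\le V_{\rm lin}(\mathcal W')\le C_0\,d\log(2d)\,(1+\varepsilon)^2\,V_{\rm all}(\mathcal W).
$$
Letting $\varepsilon\to0$ finishes the proof. ∎
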